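# The Price of Task-Awareness: An Exact Graph–Task Trade-off for Pooled Precision Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Precision Neural Networks (PNNs) learn a graph together with the filters that run on it. The known error bounds for the learned precision matrix contain a bias term whose size is left open. We determine this bias for Gaussian data and linear labels, when the network has linear layers or one ReLU layer, has unconstrained weights, and pools over the nodes before its readout. We let the dimension and the total filter order $K$ grow, and assume that the label spectrum converges at resolution $o(1/K)$. A water-filling formula then gives the least prediction error compatible with a graph perturbation of Frobenius norm $b/\sqrt{2K}$. The formula is a lower bound for every pooling vector, and it is attained when that vector is trained or is an eigenvector of the true precision. If a prescribed pooling vector and the $r$ labels have a nondegenerate joint spectrum on the spectral band $\mathcal I$, solving the task costs exactly $(1+o(1))\,r|\mathcal I|/\sqrt{8K}$. In that case the nuclear-norm term of the original PNN guarantee cannot vanish, although the bias of near-optimal joint estimates does, at the sharp rate $K^{-1/2}$.

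## 1. Introduction

When data come without a graph, second-order statistics can supply one. CoVariance Neural Networks filter signals on the covariance matrix [3], and Precision Neural Networks (PNNs) use its inverse $\Theta_0$ [1]. Cavallo, Rey, Marques and Isufi [1] also let the labels shape the graph. They couple a graphical lasso estimate $\Theta$ [4] to an auxiliary matrix $\tilde\Theta$ on which the network is trained. For $T$ samples, $N$ nodes and $S$ nonzero off-diagonal entries, they prove

$$\|\Theta-\Theta_0\|_F\le m_1\varepsilon_T+m_2\|\tilde\Theta-\Theta_0\|_*^{1/2},\qquad \varepsilon_T=\sqrt{(N+S)\log N/T}.\tag{1}$$

The first term is the usual statistical rate [5]. The second is the bias caused by the task. The journal version [2] replaces it by an assumed bound on $\|\Theta-\tilde\Theta\|_F$. However, both terms depend on the output of training, so neither says how far the graph *must* move to solve a task.

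We answer this question for linear labels, the model of the synthetic experiments in [1], and for networks that pool over the nodes. Work on filter design measures the approximation error on a fixed graph [6, 7]. Stewart [8] finds the least perturbation that turns one given subspace into a Krylov space, whereas here the subspace is also optimized.

The closest ideas come from perturbation theory. Von Neumann's spectral partition [9] and Berg's gradual folding [10] place given vectors in a finite-dimensional invariant subspace at a small Frobenius cost. The Kato–Rosenblum theorem [11] and Voiculescu's formula [12] describe obstructions in the nuclear norm. Used directly, these tools place our main constant between $1/\pi$ and $1/\sqrt3$. We show that it equals $1/2$, and we compute the trade-off below this threshold.

Our contributions, for the networks defined in Section 2, are the following.

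**(C1)** We prove an asymptotic lower bound on the prediction error at every level of graph distortion. We attain it for trained or eigenvector pooling.

**(C2)** For prescribed pooling and a nondegenerate spectrum, we find the exact asymptotic distortion needed to solve the task. This covers a single scalar label.

**(C3)** For near-minimizers of the joint objective with the population task loss, we replace the last term of (1) by $O(r/\sqrt K)$, and we show that this rate cannot be improved.

## 2. Pooled Precision Neural Networks

**Preliminaries.** Let $x\sim\mathcal N(0,C_0)$ in $\mathbb R^N$. The eigenvalues of $\Theta_0=C_0^{-1}$ lie in a fixed compact interval $\mathcal I\subset(0,\infty)$, and $E(\cdot)$ denotes its spectral projections. The labels are $y=W^\top x$ plus independent centered noise, where $W=[w_1,\dots,w_r]$. The task-aware matrix $\tilde\Theta=\Theta_0+\Delta$ is symmetric, as in [2], and may be dense. The norms $\|\cdot\|_2$, $\|\cdot\|_F$, $\|\cdot\|_*$ are the spectral, Frobenius and nuclear norms. For an orthogonal projection $P$, we write $P^\perp=I-P$.

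**Networks.** A PNN layer applies a bank of polynomials in $\tilde\Theta$, followed by a pointwise activation [1]. We pool each output feature by taking its inner product with a vector $u\ne0$; mean pooling is $u=\mathbf 1/\sqrt N$. Some such restriction is necessary, since a readout with separate weights for each node and label solves linear tasks without any graph. We consider two architectures, with arbitrary widths and weights:

- linear layers whose filter orders sum to $K$, followed by pooling and an arbitrary readout;
- one ReLU layer of order $K$, without biases as in [1], followed by pooling and an affine readout.

**Connection to Krylov spaces.** Let $\mathcal K_K(\tilde\Theta,u)=\operatorname{span}\{u,\tilde\Theta u,\dots,\tilde\Theta^Ku\}$. For both architectures, the least excess mean squared error is

$$R=R(\tilde\Theta,u)=\sum_{a=1}^r\ \min_{k\in\mathcal K_K(\tilde\Theta,u)}\|C_0^{1/2}(w_a-k)\|^2 .\tag{2}$$

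In the first case, the pooled features have the form $k^\top x$ with $k\in\mathcal K_K$, and Gaussian conditional expectations are linear. In the second, $\operatorname{ReLU}(t)=(t+|t|)/2$. The even part is orthogonal to all linear functions of $x$, so it cannot reduce the error, and a pair of opposite filters cancels it.

**Label spectrum.** Asymptotic statements concern sequences with $N,K\to\infty$ and $r$ fixed. The spectral measure of $Z\in\mathbb R^{N\times r}$ is $\nu_N(\cdot)=Z^\top E(\cdot)Z$. We call $Z$ *resolved* if there are a finite positive semidefinite matrix measure $\nu$ and partitions of $\mathcal I$ into bins $\mathcal S$ of equal width $\eta=o(1/K)$ such that

$$\sum_{\mathcal S}\|\nu_N(\mathcal S)-\nu(\mathcal S)\|_*\to0 .\tag{3}$$

Write $d\nu=\rho(\mu)\,d\mu+d\nu_s$ with $\nu_s$ singular. We call $\rho$ the *density* of $Z$ and denote its eigenvalues by $\rho_1\ge\dots\ge\rho_r$. For $Z=C_0^{1/2}W$, it describes how the covariance of the noiseless labels is spread over the precision frequencies. Section 4 verifies (3) in examples for all $K=o(N)$.

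## 3. Trade-off between task error and precision error

For a distortion budget $b>0$, define

$$\mathcal R(b)=\min\Big\{\sum_{j\ge2}\int_{\mathcal I}\rho_j\,(1-\sin\theta_j)\,d\mu\ :\ 0\le\theta_j(\mu)\le\frac\pi2,\ \ \frac1\pi\sum_{j\ge2}\int_{\mathcal I}\theta_j\,d\mu\le b\Big\}.\tag{4}$$

This vanishes exactly when $b\ge b^\star:=\frac12\int_{\mathcal I}(\operatorname{rank}\rho-1)_+\,d\mu$. For $b<b^\star$, a minimizer is

$$\theta_j=\vartheta_\tau(\rho_j),\qquad \vartheta_\tau(t)=\arccos\min\{1,\tau/t\},\tag{5}$$

where the water level $\tau>0$ exhausts the budget. Indeed, $\vartheta_\tau(t)$ minimizes $t(1-\sin\theta)+\tau\theta$, and the budget used by (5) varies continuously from $b^\star$ to $0$.

### 3.1. Construction of the Task-Aware Graph

The graphs that attain (4) are built in three steps, detailed in Appendices B and C.

**Step 1.** We collect the strongest label direction at each frequency into one vector $v$. Filtering $v$ recovers these directions, which is why $\rho_1$ is absent from (4).

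**Step 2.** We cover the other directions with fewer than $K$ narrow spectral windows, which capture a fraction $\sin\theta_j$ of their energy. We then remove the coupling between the span $V$ of the windows and $V^\perp$. This step uses the budget.

**Step 3.** We add arbitrarily weak links, so that the Krylov sequence starts at $u$, runs through all of $V$, and continues from $v$.

### 3.2. Theoretical Analysis

Our main result shows that no other graph does better.

**Theorem 1.** *Let $C_0^{1/2}W$ be resolved with density $\rho$, and let $b>0$.*

*(i) Suppose that $\sqrt{2K}\|\Delta\|_F\le b$, or that $\|\Delta\|_*\le b$ and $\|\Delta\|_2\to0$. Then $\liminf R\ge\mathcal R(b)$ for any pooling vectors $u$.*

*(ii) If $u$ is an eigenvector of $\Theta_0$, there are perturbations that satisfy both conditions in (i) and have $R\to\mathcal R(b)$.*

**Proof.** See Appendix C.

Part (ii) covers trained pooling, and mean pooling whenever $\Theta_0$ has constant row sums. If $\rho$ is a constant multiple of the identity and $r\ge2$, the trade-off becomes

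$$\mathcal R(b)=\mathcal R(0^+)\Big(1-\sin\frac{\pi b}{2b^\star}\Big),\qquad 0<b\le b^\star .$$

Half of the budget $b^\star$ thus removes about 71% of the error $\mathcal R(0^+)$.

A prescribed pooling vector with a spread-out spectrum acts as one more label that must be fitted. Even a single scalar label then has a cost.

**Theorem 2.** *Let $C_0^{1/2}[u,W]$ be resolved, with a density that is positive definite almost everywhere on $\mathcal I$. If $R\to0$, then*

$$\liminf\sqrt{2K}\,\|\Delta\|_F\ge\frac{r|\mathcal I|}2\qquad\text{and}\qquad\liminf\|\Delta\|_*>0 .$$

*If also $\|\Delta\|_2\to0$, then $\liminf\|\Delta\|_*\ge r|\mathcal I|/2$. Conversely, there are perturbations with $R=0$ for all large $N$ such that both $\sqrt{2K}\|\Delta\|_F$ and $\|\Delta\|_*$ tend to $r|\mathcal I|/2$.*

**Proof.** See Appendix C.

A higher filter order therefore spreads a fixed amount of nuclear norm over more directions. To see what this means for (1), consider the relaxed objective of [1], with the population task loss minimized over the weights:

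$$\alpha R(\tilde\Theta,u)+(1-\alpha)\mathcal L_{\rm GL}(\Theta)+\frac\gamma2\|\Theta-\tilde\Theta\|_F^2,\qquad 0\prec\Theta\preceq MI .\tag{6}$$

Here $\mathcal L_{\rm GL}(\Theta)=\operatorname{tr}(C\Theta)-\log\det\Theta+\lambda\sum_{i\ne j}|\Theta_{ij}|$, and $C$ is the sample covariance of $T$ independent observations.

**Theorem 3.** *Fix $\alpha\in(0,1)$, $\gamma>0$ and $M>\max\mathcal I$. Let $K\ge r$, $T\ge\log N$, and $\lambda=\lambda_0\sqrt{\log N/T}$ with $\lambda_0$ a large enough constant. Let $(\Theta,\tilde\Theta)$ be within $1/K$ of the infimum of (6), with $\Theta$ optimal for this $\tilde\Theta$. There are constants $m_1,m_2,m_3>0$, depending only on $\alpha,\gamma,M,\lambda_0,\mathcal I$, such that the following hold with probability tending to one.*

*(i) Without any assumption on $W$ or $u\neq0$,*

$$\|\Theta-\Theta_0\|_F+\|\tilde\Theta-\Theta_0\|_F+R^{1/2}\le m_1\varepsilon_T+m_2\,r/\sqrt K .$$

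*(ii) Under the spectral assumption of Theorem 2, if $\varepsilon_T\to0$, then $\|\tilde\Theta-\Theta_0\|_*\ge r|\mathcal I|/2-o(1)$. If moreover $KN^2\log N/T\to0$, then $\|\Theta-\Theta_0\|_F\ge m_3\,r/\sqrt K$.*

**Proof.** See Appendix C.

In the setting of part (ii), the right-hand side of (1) stays bounded away from zero while its left-hand side tends to zero. Part (i) establishes this consistency with a bound that is known before training, and its dependence on $K$ is optimal.

## 4. Examples

**A signed chain.** Let $\Theta_0$ be tridiagonal, with unit diagonal and off-diagonal entries $\pm a$ of independent uniform signs, where $0<a<1/2$. Take mean pooling and independent weights $w_1,\dots,w_r\sim\mathcal N(0,I/N)$. Then $\mathcal I=[1-2a,1+2a]$.

Conjugation by a diagonal sign matrix removes the signs from $\Theta_0$ and turns $u$ into a vector of independent signs divided by $\sqrt N$. The eigenvalues are $1+2a\cos(\pi l/(N+1))$, so the fraction of them in any bin is within $O(1/N)$ of its arcsine mass. If a bin $\mathcal S$ contains $n_{\mathcal S}$ eigenvalues, each entry of $\nu_N(\mathcal S)$ has variance $O(n_{\mathcal S}/N^2)$. With $n\le N$ bins, the Cauchy–Schwarz inequality bounds the expectation of the sum in (3) by $O(1/n+\sqrt{n/N})$, for

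$$\rho(\mu)=\frac{1}{\pi\mu\sqrt{4a^2-(\mu-1)^2}}\,I_{r+1}.$$

Taking $n=\lceil\sqrt{KN}\rceil$, Theorem 2 applies in probability whenever $K\to\infty$ and $K=o(N)$. For one label, the least Frobenius distortion is $(1+o(1))\,a\sqrt{2/K}$, and the optimal perturbations that we construct have nuclear norm tending to $2a$. Some restriction on $K$ is needed: for $K\ge N-1$, Step 3 with $V=\mathbb R^N$ makes the distortion arbitrarily small.

**A uniform cycle.** On a cycle with all edge weights equal to $a$, mean pooling is an eigenvector. The same calculation shows that Theorem 1 gives the whole trade-off, with $b^\star=2a(r-1)$.

## 5. Conclusion

For linear tasks and pooled linear or one-layer ReLU networks, we computed how much a precision matrix must be distorted to reach a given prediction error. For nondegenerate spectra, the cost of an exact fit decays as $K^{-1/2}$ in Frobenius norm and does not decay in nuclear norm. For a general prescribed pooling vector, we determined only this endpoint of the trade-off. Our constructions may need very large filter coefficients, and Theorem 3 concerns near-minimizers rather than the iterates of a training algorithm. Bounded weights and deep nonlinear networks are not covered by the exact formulas.

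## Appendix A. The lower bound

We use three published facts.

- **Kato–Rosenblum [11].** Self-adjoint operators that differ by a trace-class operator have unitarily equivalent absolutely continuous parts.
- **Powers–Størmer [15].** For $G,G'\succeq0$, we have $\|G^{1/2}-G'^{1/2}\|_F^2\le\|G-G'\|_*$.
- **Voiculescu [12].** Let $B$ be bounded and self-adjoint, and let $m$ be the multiplicity function of its absolutely continuous part. There are finite-rank operators $0\preceq F_n\preceq I$, converging strongly to $I$, with $\|[F_n,B]\|_*\to\frac1\pi\int m$.

Since $\operatorname{tr}(F_n[B,X])=\operatorname{tr}([F_n,B]X)$, the last fact gives

$$|\operatorname{tr}[B,X]|\le\frac{\|X\|_2}{\pi}\int m\qquad\text{for bounded }X\text{ with }[B,X]\text{ trace class.}\tag{7}$$

For $\tau>0$, define the bounded, 1-Lipschitz function

$$\psi_\tau(t)=\int_0^1\min\Big\{t,\frac\tau{\sqrt{1-s^2}}\Big\}ds=\min_{0\le\theta\le\pi/2}\{t(1-\sin\theta)+\tau\theta\}.$$

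**Proposition 1.** *Let $Z=C_0^{1/2}W$ be resolved and let $\|\Delta\|_2\to0$. Let $P$ project onto $\mathcal K_K(\tilde\Theta,u)$, and put $\beta_N=2\|P^\perp\Delta P\|_*$. For every $\tau>0$,*

$$\liminf\,(R+\pi\tau\beta_N)\ge\sum_{j\ge2}\int_{\mathcal I}\psi_\tau(\rho_j)\,d\mu .$$

**Proof.** We may assume that the left-hand side is finite. Pass to a subsequence attaining it, along which $R\to R_\infty$ and $\beta_N\to\beta$.

**Step 1: a continuous model.** Let $A$ be multiplication by $\mu$ on $L^2(\mathcal I;\mathbb C^N)$, and identify $\mathbb C^r$ with the first $r$ coordinates. For each bin, the polar decomposition gives an orthogonal matrix $U_{\mathcal S}$ with $U_{\mathcal S}E(\mathcal S)Z=\nu_N(\mathcal S)^{1/2}$. Define an isometry $J$ by

$$(Jz)(\mu)=\eta^{-1/2}U_{\mathcal S}E(\mathcal S)z,\qquad\mu\in\mathcal S .$$

Then $\|AJ-J\Theta_0\|_2\le\eta$, and $(JZ)(\mu)=(\nu_N(\mathcal S)/\eta)^{1/2}$ on $\mathcal S$.

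Put $P'=JPJ^*$. Let $\Delta'$ be the self-adjoint operator with zero diagonal blocks relative to $P'$ and with

$$P'^\perp\Delta'P'=JP^\perp\Delta PJ^*+P'^\perp(J\Theta_0-AJ)PJ^* .$$

It has finite rank and satisfies $\|\Delta'\|_2\to0$ and $\|\Delta'\|_*\le\beta_N+2(K+1)\eta=\beta+o(1)$.

Let $\tilde A=A+\Delta'$. The block $P'^\perp\tilde AP'=JP^\perp\tilde\Theta PJ^*$ has rank at most one, because $P$ projects onto a Krylov space. Let $\mathcal M$ be the sum of $\operatorname{ran}P'$ and the cyclic subspace generated by the range of this block under $P'^\perp AP'^\perp$. Then $\mathcal M$ is invariant under $\tilde A$. By Kato–Rosenblum, the absolutely continuous multiplicity of $\tilde A|_{\mathcal M}$ is at most one.

The minimizers $k_a$ in (2) are bounded, and $JC_0^{1/2}k_a=\tilde A^{-1/2}Jk_a+o(1)$. Since $\tilde A^{-1/2}Jk_a\in\mathcal M$,

$$\|P_{\mathcal M}^\perp JZ\|_F\le R_\infty^{1/2}+o(1).\tag{8}$$

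**Step 2: localization.** Fix $\epsilon\in(0,1)$. Choose finitely many disjoint closed intervals $\mathcal J\subset\mathcal I$, whose endpoints are not atoms of $\nu$, and matrices $\rho_{\mathcal J}\succeq0$, such that

$$\Big|\mathcal I\setminus\bigcup\mathcal J\Big|\le\epsilon,\qquad\sum_{\mathcal J}\Big(\int_{\mathcal J}\|\rho-\rho_{\mathcal J}\|_*\,d\mu+\operatorname{tr}\nu_s(\mathcal J)\Big)\le\epsilon .\tag{9}$$

Let $\Pi_{\mathcal J}=P_{\mathcal M}1_{\mathcal J}(\tilde A)$. Let $\Phi_{\mathcal J}$ map $\xi\in\mathbb C^r$ to the function $1_{\mathcal J}\xi$, and put $\Psi_{\mathcal J}=\Pi_{\mathcal J}\Phi_{\mathcal J}$. By (3), (9) and Powers–Størmer,

$$\sum_{\mathcal J}\|1_{\mathcal J}(A)JZ-\Phi_{\mathcal J}\rho_{\mathcal J}^{1/2}\|_F^2\le\epsilon+o(1).$$

The same bound holds with $\tilde A$ in place of $A$. Indeed, $\|f(\tilde A)-f(A)\|_2\to0$ for continuous $f$, and the spectral measures of $JZ$ under both operators converge weakly to $\nu$, which does not charge the endpoints.

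The projections $1_{\mathcal J}(\tilde A)$ are mutually orthogonal and commute with $P_{\mathcal M}$. Hence (8) gives

$$\sum_{\mathcal J}\operatorname{tr}\big(\rho_{\mathcal J}(|\mathcal J|I-\Psi_{\mathcal J}^*\Psi_{\mathcal J})\big)=\sum_{\mathcal J}\|\Pi_{\mathcal J}^\perp\Phi_{\mathcal J}\rho_{\mathcal J}^{1/2}\|_F^2\le R_\infty+O(\sqrt\epsilon)+o(1).\tag{10}$$

**Step 3: a positive commutator.** Fix $\mathcal J$ and drop its subscript. Let $Y$ be the operator with principal-value kernel $1/(\pi i(\mu-\mu'))$ on $L^2(\mathcal J;\mathbb C^r)$, extended by zero. As a compression of the self-adjoint Hilbert transform, it has norm at most one. Its kernel shows that $i[A,Y]=\Phi\Phi^*/\pi$.

On $\operatorname{ran}\Pi$, let $B$ be the restriction of $\tilde A$, and let $\tilde Y=\Pi Y\Pi$. The spectrum of $B$ lies in $\mathcal J$, and

$$i[B,\tilde Y]=\tfrac1\pi\Psi\Psi^*+\Pi\,i[\Delta',Y]\,\Pi .\tag{11}$$

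Along a further subsequence, the matrix measures $\sigma_N(\cdot)=\Psi^*1_{(\cdot)}(\tilde Y)\Psi$ on $[-1,1]$ converge weakly to some $\sigma$. We bound $\sigma$ by Kato's smoothness argument [13]. For a unit vector $z\in\operatorname{ran}\Pi$, integrate the derivative of $\langle e^{it\tilde Y}z,Be^{it\tilde Y}z\rangle$ and use (11) to obtain

$$\frac1\pi\int_{-t_0}^{t_0}\|\Psi^*e^{it\tilde Y}z\|^2dt\le|\mathcal J|+4t_0\|\Delta'\|_2 .$$

For $f(s)=\int_{-t_0}^{t_0}q(t)e^{its}dt$ with $q\in L^2$, Cauchy–Schwarz gives $\|\Psi^*f(\tilde Y)\|_2^2\le(\pi|\mathcal J|+o(1))\int|q|^2$. By Plancherel,

$$\int|f|^2d\sigma\preceq\frac{|\mathcal J|}2\Big(\int_{\mathbb R}|f|^2\Big)I .$$

Letting $t_0\to\infty$ extends this to all smooth compactly supported $f$. Therefore

$$d\sigma=\frac{|\mathcal J|}2\,\Gamma(s)\,ds,\qquad 0\preceq\Gamma(s)\preceq I,\tag{12}$$

and $\Psi^*\Psi\to\frac{|\mathcal J|}2\int_{-1}^1\Gamma$. The function $\Gamma$ plays the role of the Carey–Pincus mosaic [14].

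**Step 4: a trace identity.** Let $g$ be a polynomial that is nonnegative on $[-1,1]$. Choose its antiderivative $G$ so that $\max_{[-1,1]}|G|=\frac12\int_{-1}^1g$. The commutator (11) has finite rank, so cyclicity of the trace and (7) give

$$\operatorname{tr}\big(g(\tilde Y)\,i[B,\tilde Y]\big)=\operatorname{tr}\,i[B,G(\tilde Y)]\le\frac{|\mathcal J|}{2\pi}\int_{-1}^1g .$$

Set $X=[Y,\Pi g(\tilde Y)\Pi]$. Substituting (11) yields

$$\frac1\pi\operatorname{tr}\int g\,d\sigma_N+\operatorname{tr}(i\Delta'X)\le\frac{|\mathcal J|}{2\pi}\int_{-1}^1g .\tag{13}$$

The operator $X$ is off-diagonal relative to $\Pi$, and $\Pi Y\Pi^\perp Y\Pi\preceq\Pi-\tilde Y^2$. Hence

$$\|X\|_2=\|\Pi^\perp Y\Pi\,g(\tilde Y)\|_2\le\max_{|s|\le1}g(s)\sqrt{1-s^2}.$$

Now take one polynomial $g_{\mathcal J}$ for each interval. Choose continuous functions $f_{\mathcal J}$ with disjoint supports that equal one on $\mathcal J$. Since $\Pi_{\mathcal J}=f_{\mathcal J}(A)\Pi_{\mathcal J}+o(1)$ in norm, the operators $X_{\mathcal J}$ act on mutually orthogonal subspaces up to $o(1)$. Thus $\|\sum X_{\mathcal J}\|_2\le\max\|X_{\mathcal J}\|_2+o(1)$. Summing (13) and passing to the limit gives

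$$\sum_{\mathcal J}\frac{|\mathcal J|}2\int_{-1}^1g_{\mathcal J}\,(\operatorname{tr}\Gamma_{\mathcal J}-1)\,ds\le\pi\beta\,\max_{\mathcal J,s}\,g_{\mathcal J}(s)\sqrt{1-s^2}.\tag{14}$$

By uniform approximation, (14) holds for all continuous $g_{\mathcal J}\ge0$.

**Final bound.** Let $\rho_{\mathcal J,j}$ be the decreasing eigenvalues of $\rho_{\mathcal J}$, and take $g_{\mathcal J}(s)=\min\{\rho_{\mathcal J,1},\tau/\sqrt{1-s^2}\}$. Adding (10) and (14), we get

$$R_\infty+\pi\tau\beta+O(\sqrt\epsilon)\ge\sum_{\mathcal J}\frac{|\mathcal J|}2\int_{-1}^1\Big[\operatorname{tr}\big(\rho_{\mathcal J}(I-\Gamma_{\mathcal J})\big)+g_{\mathcal J}\operatorname{tr}\Gamma_{\mathcal J}-g_{\mathcal J}\Big]ds .$$

By (12), the diagonal entries of $\Gamma_{\mathcal J}$ in an eigenbasis of $\rho_{\mathcal J}$ lie in $[0,1]$. The bracket is therefore at least $\sum_j\min\{\rho_{\mathcal J,j},g_{\mathcal J}\}-g_{\mathcal J}$, in which the term $j=1$ cancels. The right-hand side is then at least $\sum_{\mathcal J}|\mathcal J|\sum_{j\ge2}\psi_\tau(\rho_{\mathcal J,j})$. Letting $\epsilon\to0$ and using (9) completes the proof. $\blacksquare$

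## Appendix B. The construction

We first design the spectral windows. At $\theta=\pi/2$ they come from the classical root-raised-cosine pulse, a continuous counterpart of the gradual rotation in [10].

**Lemma 1.** *Fix $\theta\in(0,\pi/2]$. For each $k$, there are real orthonormal functions $f_1,\dots,f_k\in L^2[0,1]$ and centers $c_1,\dots,c_k\in[0,1]$ such that, as $k\to\infty$,*

$$\operatorname{dist}^2(1,\operatorname{span}\{f_l\})=1-\sin\theta,\qquad\sum_l\|(x-c_l)f_l\|^2\le(1+o(1))\frac{\theta^2}{4\pi^2k}.$$

**Proof.** Put $q=\cos\theta/(1+\sin\theta)$ and $p_l=\sqrt{\sin\theta}\,q^{|l|}$ for $l\in\mathbb Z$, with $0^0=1$. Then $\sum p_l^2=1$ and $\sum p_lp_{l+1}=\cos\theta$. Define $\phi$ through its Fourier transform $\hat\phi(t)=\int\phi(x)e^{-itx}dx$ by

$$\hat\phi\big(2\pi(l+s)\big)=\frac{p_l\sin(\theta(1-s))+p_{l+1}\sin(\theta s)}{\sin\theta},\qquad0\le s\le1 .$$

As $t$ runs over $[0,2\pi]$, the sequence $(\hat\phi(t+2\pi l))_l$ moves on the unit sphere of $\ell^2$ at speed $\theta/2\pi$. Hence the integer translates of $\phi$ are orthonormal, and $\|x\phi\|=\theta/2\pi$. Also, $\phi$ is real and even, with $\int\phi=\sqrt{\sin\theta}$. Since $\hat\phi'$ has bounded variation, $\phi(x)=O(x^{-2})$.

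For $c\in\{\frac12,\frac32,\dots,k-\frac12\}$, let

$$F_c(x)=\sum_{l\in\mathbb Z}\big[\phi(x-c-2kl)+\phi(x+c-2kl)\big].$$

For every bounded, even, $2k$-periodic $f$, unfolding gives $\int_0^kF_cf=\int_{\mathbb R}\phi(x-c)f(x)\,dx$. So the $F_c$ are orthonormal on $[0,k]$, and each has integral $\sqrt{\sin\theta}$. On this interval,

$$|F_c(x)-\phi(x-c)|=O\big((x+c)^{-2}+(2k-x-c)^{-2}\big),$$

and $|x-c|\le\min\{x+c,\,2k-x-c\}$. Hence $\sum_c\|(x-c)(F_c-\phi(\cdot-c))\|^2=O(\log k)$, and

$$\Big(\sum_c\|(x-c)F_c\|^2\Big)^{1/2}\le\frac{\theta\sqrt k}{2\pi}+O(\sqrt{\log k}).$$

Rescaling to $[0,1]$ proves the lemma. $\blacksquare$

For a subspace $V$ with projection $P$, let $\Theta_V=P\Theta_0P+P^\perp\Theta_0P^\perp$. Suppose that $v_1,v_2,\dots$ is a basis of $V$ whose Gram matrix is at least $\kappa I$. For any scalars $c_l$, we have $P^\perp\Theta_0v_l=P^\perp(\Theta_0-c_l)v_l$, and so

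$$\|\Theta_V-\Theta_0\|_F^2=2\|P^\perp\Theta_0P\|_F^2\le\frac2\kappa\sum_l\|(\Theta_0-c_l)v_l\|^2 .\tag{15}$$

Call a step function $\vartheta:[0,\infty)\to[0,\pi/2]$ *admissible* if $\vartheta(0)=0$, its finitely many values are rational multiples of $\pi$, and it is continuous at $\rho_j(\mu)$ for all $j$ and almost every $\mu$.

**Lemma 2.** *Let $Z$ be resolved, let $\vartheta$ be admissible, and let $b>b_\vartheta:=\frac1\pi\sum_{j\ge1}\int\vartheta(\rho_j)$. There are $c>0$ and subspaces $V$ such that, for large $N$,*

$$\dim V\le(1-c)K,\qquad\sqrt{2K}\|\Theta_V-\Theta_0\|_F<b,$$

$$\|P^\perp Z\|_F^2\le\sum_{j\ge1}\int\rho_j\big(1-\sin\vartheta(\rho_j)\big)+o(1).$$

*The subspace can be chosen to contain a prescribed eigenvector of $\Theta_0$. If $\rho\succ0$ almost everywhere and $\vartheta=\pi/2$ on $(0,\infty)$, then $P^\perp Z=0$.*

**Proof.** Fix a small $\epsilon>0$. Choose a large $k_0$ such that $k_\theta=k_0\theta/\pi$ is an integer for each nonzero value $\theta$ of $\vartheta$, and take the $k_\theta$ windows of Lemma 1. Replace each window by its averages over $n$ equal cells. This does not increase the distance from $1$ to their span. For $k_0$ and then $n$ large, their Gram matrix is at least $(1-\epsilon)I$, and

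$$\sum_l\int_0^1(|x-c_l|+1/n)^2f_l^2\,dx\le(1+\epsilon)\frac{\theta}{4\pi k_0}.\tag{16}$$

Divide $\mathcal I$ into blocks of width $\omega=(1+o(1))k_0b/K$, each made of $n$ equal cells that are unions of bins. Let $\bar\rho$ be the average of $\rho$ on a block, with eigenpairs $(\bar\rho_j,\xi_j)$. Call the block *good* if

- $\|\nu_N(\mathcal C)/|\mathcal C|-\bar\rho\|_2\le\delta_N^2$ for each of its cells $\mathcal C$, and
- $\bar\rho_j\ge\delta_N$ whenever $\vartheta(\bar\rho_j)>0$.

By (3) and Lebesgue differentiation, the cell averages of $\nu_N$ converge to $\rho$ in measure. Moreover, $\bar\rho\to\rho$ in $L^1$, and $\vartheta(\bar\rho_j)\to\vartheta(\rho_j)$ in measure. If $\delta_N\to0$ slowly enough, only $o(K)$ blocks are therefore bad. We also declare bad a final incomplete block and the block containing the prescribed eigenvalue.

On each cell $\mathcal C$ of a bad block, follow [9] and put the columns of $E(\mathcal C)Z$ into $V$. Add the prescribed eigenvector to its cell. This uses $o(K)$ dimensions and leaves no error on these blocks. With an orthonormal basis in each cell, it contributes $o(K)\omega^2=o(1/K)$ to (15).

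On a good block, for each $j$ with $\theta=\vartheta(\bar\rho_j)>0$, put into $V$ the vectors

$$f_l(\Theta_0)Z\xi_j\big/\sqrt{\omega\bar\rho_j},\qquad l=1,\dots,k_\theta ,$$

where the windows are transported affinely to the block and vanish outside it. By goodness, the Gram matrix of all these vectors is at least $(1-\epsilon-o(1))I$. Their total number is $(b_\vartheta+o(1))k_0/\omega=(b_\vartheta/b+o(1))K$. By (15) and (16),

$$2K\|\Theta_V-\Theta_0\|_F^2\le4K\,\frac{1+\epsilon}{1-\epsilon}\,\frac{\omega b_\vartheta}{4k_0}+o(1)=\frac{1+\epsilon}{1-\epsilon}\,b\,b_\vartheta+o(1).$$

This is below $b^2$ if $\epsilon$ is small.

Finally, the part of $Z\xi_j$ in a good block has squared distance from $V$ at most $\omega\bar\rho_j(1-\sin\vartheta(\bar\rho_j))+O(\omega\delta_N^2)$. The distance is zero when $\vartheta(\bar\rho_j)=\pi/2$, since the windows then span the constant function. Summing over $j$ and over the blocks proves the remaining claims. $\blacksquare$

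**Lemma 3.** *Let $0\ne u\in V$, let $k=\dim V$, and let $v\in\mathbb R^N$. There are symmetric matrices $\tilde\Theta$ arbitrarily close to $\Theta_V$ such that $\operatorname{rank}(\tilde\Theta-\Theta_0)\le2k+1$, $\mathcal K_{k-1}(\tilde\Theta,u)=V$, and*

$$\mathcal K_{k+n}(\tilde\Theta,u)=V+\mathcal K_n(\Theta_V,v)\qquad\text{for all }n\ge0 .$$

**Proof.** The Lanczos process, restarted when necessary, gives an orthonormal basis $v_1=u/\|u\|,\dots,v_k$ of $V$ in which $\Theta_V$ is tridiagonal with nonnegative off-diagonal entries. Put $v_{k+1}=P^\perp v$, and for $\delta>0$ let

$$\tilde\Theta=\Theta_V+\delta\sum_{l=1}^k(v_lv_{l+1}^\top+v_{l+1}v_l^\top).$$

All links inside $V$ are now positive, so $\mathcal K_{k-1}=V$ and $\mathcal K_k=V+\mathbb Rv$. On $V^\perp$, the matrices $\tilde\Theta$ and $\Theta_V$ agree modulo $V$, and the formula follows by induction. The range of $\tilde\Theta-\Theta_0$ lies in $V+\Theta_0V+\mathbb Rv$. $\blacksquare$

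## Appendix C. Proofs of Theorems 1–3

We use two observations. First, $P^\perp\Delta P+P\Delta P^\perp=\frac12(\Delta-U\Delta U)$ with $U=2P-I$ orthogonal. For the Krylov projection, this matrix has rank at most $2(K+1)$ and nuclear norm $\beta_N$. Thus

$$\beta_N\le\min\big\{\|\Delta\|_*,\ \sqrt{2(K+1)}\,\|\Delta\|_F\big\}.\tag{17}$$

Second, suppose that $Z$ is resolved and $Q(\mu)$ is a continuous matrix function. Then $\sum_\mu E(\{\mu\})ZQ(\mu)$ is resolved with density $Q^\top\rho\,Q$, because $Q$ is constant on each bin up to a uniform $o(1)$.

**Proof of Theorem 1.** In part (i), we may assume $b<b^\star$. Take the corresponding water level $\tau$ in (5). The right-hand side of Proposition 1 then equals $\mathcal R(b)+\pi\tau b$. Either hypothesis gives $\|\Delta\|_2\to0$ and, by (17), $\limsup\beta_N\le b$. This proves (i).

For part (ii), fix $\epsilon>0$. Scaling the angles in (4) shows that $\mathcal R$ is left-continuous. Hence some $\tau>0$ in (5) uses a budget strictly below $b$ and has error below $\mathcal R(b)+\epsilon$.

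Let $Z=C_0^{1/2}W$, with columns $z_a$. Choose a vector polynomial $\xi(\mu)$, with $\|\xi\|\le1$ on $\mathcal I$, that approximates in measure a measurable top unit eigenvector of $\rho(\mu)$. Put

$$v=\sum_a\xi_a(\Theta_0)z_a,\qquad z_a'=z_a-\xi_a(\Theta_0)v .$$

The matrix $Z'$ is resolved with density $(I-\xi\xi^\top)\rho(I-\xi\xi^\top)$. As the approximation improves, the eigenvalues of this density converge in $L^1$ to $\rho_2,\dots,\rho_r,0$. Apply Lemma 2 to $Z'$, with an admissible step function uniformly close to $\vartheta_\tau$ and with $u$ as the prescribed eigenvector. We obtain $V\ni u$ with $\sqrt{2K}\|\Theta_V-\Theta_0\|_F<b$ and $\limsup\|P^\perp Z'\|_F^2\le\mathcal R(b)+2\epsilon$.

Lemma 3 now gives $\tilde\Theta$ with $\sqrt{2K}\|\Delta\|_F\le b$ and $\operatorname{rank}\Delta\le2K$, so that $\|\Delta\|_*\le b$ as well. Since $K-\dim V\to\infty$, for every fixed polynomial $f$ the space $\mathcal K_K(\tilde\Theta,u)$ eventually contains

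$$f(\Theta_V)\big(Pz_a'+\xi_a(\Theta_V)v\big)=f(\Theta_0)\big(z_a-P^\perp z_a'\big)+o(1).$$

Letting $f$ approximate $\sqrt\mu$ uniformly on $\mathcal I$ gives $\limsup R\le\mathcal R(b)+2\epsilon$. Let $\epsilon\to0$ slowly with $N$, and use part (i). $\blacksquare$

**Proof of Theorem 2.** Since $u\in\mathcal K_K(\tilde\Theta,u)$, adding $u$ to the columns of $W$ does not change $R$. Suppose that $R\to0$ and $\|\Delta\|_2\to0$. Apply Proposition 1 to these $r+1$ labels and divide by $\pi\tau$. For $t>0$, we have $\psi_\tau(t)/\tau\uparrow\pi/2$ as $\tau\downarrow0$. Hence $\liminf\beta_N\ge r|\mathcal I|/2$.

The three lower bounds follow from (17). For the first two, note that $\|\Delta\|_2\to0$ along any subsequence on which $\sqrt{2K}\|\Delta\|_F$ is bounded or $\|\Delta\|_*\to0$.

For the converse, $[u,w_1,\dots,w_{r-1}]$ is resolved with a positive definite density. Apply Lemma 2 with $\vartheta=\pi/2$ on $(0,\infty)$ and any $b>r|\mathcal I|/2$. Then apply Lemma 3 with $v=w_r$. The Krylov space contains every $w_a$, so $R=0$, while $\|\Delta\|_*\le\sqrt{2K}\|\Delta\|_F\le b$. Let $b$ decrease slowly to $r|\mathcal I|/2$. $\blacksquare$

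**Proof of Theorem 3.** Split $\mathcal I$ into $n=\lfloor K/r\rfloor$ equal cells. Let $V$ be spanned by the spectral projections of $u,w_1,\dots,w_{r-1}$ onto these cells. Then $\dim V\le rn\le K$, and (15) gives

$$\|\Theta_V-\Theta_0\|_F^2\le2rn\Big(\frac{|\mathcal I|}{2n}\Big)^2\le\frac{r^2|\mathcal I|^2}K .$$

By Lemma 3 with $v=w_r$, matrices arbitrarily close to $\Theta_V$ have $R=0$. The infimum of (6) is therefore at most $(1-\alpha)\mathcal L_{\rm GL}(\Theta_0)+\gamma r^2|\mathcal I|^2/(2K)$.

We next argue as in [5]. By Bernstein's inequality and a union bound, $\max_{ij}|(C-C_0)_{ij}|\le\lambda$ with probability tending to one. Work on this event, and put $D=\Theta-\Theta_0$. The function $-\log\det$ is $M^{-2}$-strongly convex on the feasible set, and the penalty absorbs the noise outside the support of $\Theta_0$. Thus

$$\mathcal L_{\rm GL}(\Theta)-\mathcal L_{\rm GL}(\Theta_0)\ge\frac{\|D\|_F^2}{2M^2}-2\lambda\sqrt{N+S}\,\|D\|_F\ge\frac{\|D\|_F^2}{4M^2}-4M^2\lambda_0^2\varepsilon_T^2 .$$

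Near-optimality now yields

$$\alpha R+\frac{1-\alpha}{4M^2}\|D\|_F^2+\frac\gamma2\|\Theta-\tilde\Theta\|_F^2\le4M^2\lambda_0^2\varepsilon_T^2+\frac{\gamma r^2|\mathcal I|^2+2}{2K},$$

which proves (i).

In part (ii), it follows that $R$, $\|D\|_F$ and $\|\Delta\|_F$ tend to zero, so Theorem 2 gives the nuclear-norm bound. The constraint $\Theta\preceq MI$ is eventually inactive. Optimality of $\Theta$ then gives

$$\gamma(\tilde\Theta-\Theta)=(1-\alpha)(C-\Theta^{-1}+\lambda G),\qquad\max_{ij}|G_{ij}|\le1 .$$

Since $\|\Theta^{-1}-C_0\|_F=O(\|D\|_F)$, we obtain $\|\Delta\|_F\le c_1\|D\|_F+2\lambda N/\gamma$ for a constant $c_1$. The last hypothesis says that $\lambda N=o(K^{-1/2})$, and Theorem 2 gives $\|\Delta\|_F\ge(1-o(1))\,r|\mathcal I|/\sqrt{8K}$. Hence $\|D\|_F\ge m_3r/\sqrt K$. $\blacksquare$
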